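# A SHORT PROOF THAT STATE MERGING IDENTIFIES THE REGULAR LANGUAGES

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A short proof is given that the algorithm of Oncina and García identifies every regular language in the limit, returning the canonical automaton from any complete sample. The proof writes down the whole run in advance: after each step, the partition is the Nerode equivalence on the prefixes treated so far. The same argument covers a stricter merging test, under which the output is a consistent deterministic automaton for every sample. With either test the update time is $O(p^3n)$, where $p$ and $n$ are the total lengths of the positive and the negative data.

## 1. Introduction

In Gold's model of inductive inference [1], a learner receives labelled strings and must eventually settle on a correct description of the language. Finding a smallest deterministic finite automaton (DFA) that agrees with given data is NP-hard, yet the regular languages can be identified with polynomial update time [2]. Oncina and García [3] achieved this by merging states of the prefix tree of the positive data, with a method now called RPNI. Later descriptions add a determinizing merge, or fold, and often colour the states red and blue [4,5,6].

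The proof in [3] follows the automaton under construction. After two lemmas on individual merges, it shows for each of three rules that the states, transitions and final states built so far belong to the target. A further argument shows that none is missing at the end. Recent proofs, given for extensions to infinite words [7] and to symbolic automata [8], also follow the hypothesis transition by transition. They concern reformulations that keep the hypothesis deterministic, by inserting transitions in [7] and by recursive merging in [8].

In this paper the induction hypothesis is an explicit formula for the current partition. There is no subautomaton, colouring or tree-shaped remainder to maintain. One comparison with the final partition shows that all correct merges are allowed, and the three rules become a single search through a list. The argument uses only two properties of the merging test, so folding can be placed inside the test without changing the induction.

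Several ingredients are not new. Short prefixes, the nucleus and complete samples come from [3]. So do the observations behind our two cases: the sample separates nucleus strings from inequivalent short prefixes, and the other strings fall under the first rule. Lemma 4.1 is a standard fact about quotients of the prefix tree (see [9,10]), which we prove again. The contribution is the arrangement that makes the rest of the machinery unnecessary. No result of these papers is assumed.

One claim of [3] needs a correction. On an incomplete sample, the recursion printed there may return a nondeterministic automaton (Section 3.3). We prove the identification theorem for that recursion exactly as printed, and then show that the stricter test also gives determinism on all samples.

## 2. Basic Concepts And Notation

We fix a finite alphabet $\Sigma$ and write $\lambda$ for the empty string. Strings are ordered by length, and alphabetically within each length. Thus $w<wa$, and $x<w$ iff $xa<wa$, for every letter $a$.

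For a language $L$, let $Pr(L)$ be the set of its prefixes and let $T_L(u)=\{z \mid uz\in L\}$. The *Nerode equivalence* is defined by $u\equiv v$ iff $T_L(u)=T_L(v)$. Clearly $u\equiv v$ implies $ua\equiv va$.

Automata may be nondeterministic and may lack transitions. The *canonical automaton* $A(L)$ of a nonempty regular language has the states $T_L(u)$ for $u\in Pr(L)$, and the transitions $(T_L(u),a,T_L(ua))$ for $ua\in Pr(L)$. Its initial state is $T_L(\lambda)$, and $T_L(u)$ is final iff $u\in L$. It is the minimum DFA accepting $L$.

A *sample* $S=(S_+,S_-)$ is a pair of disjoint finite sets of strings. It is a sample *of* $L$ if $S_+\subseteq L$ and $S_-\cap L=\emptyset$. We put

$$P=Pr(S_+)\cup\{\lambda\}=\{u_0<u_1<\dots<u_r\}.$$

The *prefix tree* $PT$ has state set $P$, initial state $\lambda$, final states $S_+$, and a transition $(w,a,wa)$ for each $wa\in P$.

For a partition $\pi$ of $P$, the quotient $PT/\pi$ is obtained by replacing every state by its block. A block is final if it meets $S_+$. Accepting paths survive when states are identified, so

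$$S_+\subseteq L(PT/\pi)\subseteq L(PT/\pi')\quad\text{whenever }\pi\text{ refines }\pi'. \tag{1}$$

We call $\pi$ *compatible* if $PT/\pi$ accepts no string of $S_-$. By (1), the quotient is then consistent with the whole sample.

## 3. Inference Algorithm

The algorithm starts from the partition $\pi_0$ of $P$ into singletons, which is compatible. It treats $u_i$ at step $i$, for $i=1,\dots,r$. Before that step, $u_i,\dots,u_r$ are still singletons. The remaining blocks are called *earlier* and are ordered by their least elements.

### 3.1 Candidates

**Definition 3.1**

Let $u_i=wa$. A *sibling* of $u_i$ is a string $xa\in P$ such that $xa<u_i$ and $x$ is currently in the block of $w$. A *candidate* at step $i$ is a partition obtained from $\pi_{i-1}$ by joining $u_i$ to an earlier block. The candidates are listed with the blocks containing a sibling first and the other blocks next, each group in increasing order.

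### 3.2 The Inference Algorithm

> For $i=1,\dots,r$, let $\pi_i$ be the first compatible candidate, or $\pi_{i-1}$ if there is none. Return $PT/\pi_r$.

This is the recursion of [3, Section 3.2]. Its first rule searches the first group of the list, its second rule searches the rest, and its third rule leaves the partition unchanged. Every $\pi_i$ is compatible by construction.

### 3.3 Example

Take $S_+=\{aab\}$ and $S_-=\{b\}$, so that $P=\{\lambda,a,aa,aab\}$.

1. Joining $a$ to $\lambda$ gives the language $aa^*b$, and the merge is kept.
2. The string $aa$ has the sibling $a$. The only candidate gives $a^*b$, which contains $b$, so $aa$ stays alone.
3. Joining $aab$ to $\{\lambda,a\}$ gives $\{a,ab\}^*$, and the merge is kept.

In the output, the block $\{\lambda,a,aab\}$ has $a$-transitions both to itself and to $\{aa\}$. The output is therefore consistent but not deterministic. We return to this point in Section 4.3.

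## 4. Identification In The Limit

A *presentation* of $L$ lists all strings of $\Sigma^*$, each labelled according to its membership in $L$. An algorithm *identifies $L$ in the limit* if, for every presentation, it returns the same automaton for $L$ (up to the names of states) on all sufficiently long initial segments.

For $L=\emptyset$ the output is always a single nonfinal state. From now on $L$ is regular and nonempty.

### 4.1 Preliminary definitions

For $u\in Pr(L)$, let $\sigma(u)$ be the least string equivalent to $u$. The sets of *short prefixes* and of *nucleus* strings are

$$Sp=\{\sigma(u)\mid u\in Pr(L)\},\qquad N=\{\lambda\}\cup\{sa\in Pr(L)\mid s\in Sp,\ a\in\Sigma\}.$$

Appending a letter preserves both the equivalence and the order. Hence, for $wa\in Pr(L)$,

$$\sigma(w)a\equiv wa,\qquad \sigma(w)a\le wa,\qquad \sigma(w)a\in N. \tag{2}$$

If $wa$ is a short prefix, (2) forces $wa=\sigma(w)a$. Thus $Sp\subseteq N$.

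As in [3], a sample of $L$ is *complete* if:

**(C1)** $N\subseteq Pr(S_+)$ and $N\cap L\subseteq S_+$.

**(C2)** Whenever $s\in Sp$, $v\in N$ and $s\not\equiv v$, there is a string $z$ such that one of $sz,vz$ is in $S_+$ and the other is in $S_-$.

Let $\nu_i$ be the partition of $P$ that groups $u_0,\dots,u_i$ according to $\equiv$ and leaves all later strings as singletons. Write $\nu=\nu_r$.

### 4.2 Convergence

**Lemma 4.1**

If $S$ is a complete sample of $L$, then $PT/\nu$ is isomorphic to $A(L)$, and every refinement of $\nu$ is compatible.

*Proof:*

The fibres of the map $u\mapsto T_L(u)$ on $P$ are the blocks of $\nu$. This map sends the initial state, transitions and final states of $PT$ to those of $A(L)$. Conversely, each state of $A(L)$ is the image of some $s\in Sp\subseteq N\subseteq P$. Each transition leaving it is the image of some $(s,a,sa)$, because $sa\in N\subseteq P$. If the state is final, then $s\in N\cap L\subseteq S_+$. This gives the isomorphism. By (1), the quotient by any refinement of $\nu$ accepts only strings of $L$. ❑

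**Theorem 4.1**

If $S$ is a complete sample of $L$, then $\pi_i=\nu_i$ for every $i$. In particular, the algorithm returns $A(L)$.

*Proof:*

We have $\pi_0=\nu_0$. Assume $\pi_{i-1}=\nu_{i-1}$ and write $u=u_i=wa$. Every $x\in P$ with $x<u$ shares its block with $\sigma(x)$, since $\sigma(x)\in P$ and $\sigma(x)\le x$.

Call a candidate *right* if it joins $u$ to strings equivalent to $u$, and *wrong* otherwise. If a right candidate exists, it is $\nu_i$, which is compatible by Lemma 4.1. If none exists, then $\nu_i=\nu_{i-1}$. So it suffices to show that no wrong candidate is selected.

*If $u\in N$, every wrong candidate is incompatible.* It puts $u$ in a block with a short prefix $s\not\equiv u$. Take $z$ from (C2). In the quotient, both $s$ and $u$ lead to this block. Since one of $sz,uz$ is in $S_+$, the string $z$ leads from this block to a final state. Both $sz$ and $uz$ are then accepted, and one of them is in $S_-$.

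*If $u\notin N$, the first candidate is right.* By (2) and (C1), $\sigma(w)a$ is in $P$ and is smaller than $u$, so it is a sibling of $u$. The first candidate therefore joins $u$ to the block of some sibling $xa$. Here $x\equiv w$, and so $xa\equiv u$.

Thus $\pi_i=\nu_i$. For $i=r$, Lemma 4.1 identifies the output. ❑

**Theorem 4.2**

The algorithm identifies every regular language in the limit. If $A(L)$ has $m$ states, there is a sample of $L$ with $O(m^2|\Sigma|)$ strings, each of length $O(m^2)$, such that the algorithm returns $A(L)$ on every sample of $L$ containing it.

*Proof:*

We have $|Sp|=m$ and $|N|\le m|\Sigma|+1$. For each $v\in N$, take a shortest string of $L$ with prefix $v$. For each pair $s,v$ as in (C2), take $sz$ and $vz$, where $z$ is shortest such that exactly one of them is in $L$. Labelled according to $L$, these $O(m^2|\Sigma|)$ strings form a complete sample.

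A shortest path repeats no state, so short prefixes and shortest completions have length less than $m$. Likewise, the pairs $(T_L(sy),T_L(vy))$ are distinct as $y$ ranges over the prefixes of a shortest separating $z$. Hence $|z|<(m+1)^2$, which gives the length bound.

Every larger sample of $L$ is also complete, and every presentation eventually supplies these finitely many strings. Theorem 4.1 applies from then on. ❑

*Remark.* The comparison with $\nu$ replaces Lemma 4.2 of [3], which states that joining equivalent strings preserves the compatibility of an arbitrary partition. That statement is too general. For $L=(aa)^*$, the sample $S_+=\{\lambda,a^2,a^4\}$, $S_-=\{a\}$ is complete. The partition whose only nontrivial block is $\{a^2,a^3\}$ is compatible, but joining $\lambda$ to the block of $a^2$ makes the quotient accept $a$.

### 4.3 Deterministic output

The identification theorem is now proved. To obtain a DFA from incomplete samples as well, we borrow the fold of [4,5,6] and use it only as a test.

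Let $\pi$ be a candidate at step $i$, or the partition $\pi_i$. Its *fold* $\pi^*$ is obtained by going through $u_{i+1},\dots,u_r$ in order and joining each string that has a sibling to the first block containing one. No compatibility check is made during this pass. The *strict algorithm* is that of Section 3.2, except that a candidate passes the test when its fold is compatible.

**Theorem 4.3**

Theorems 4.1 and 4.2 hold for the strict algorithm. Moreover, it returns a consistent DFA on every sample.

*Proof:*

The proof of Theorem 4.1 uses two facts about the test: candidates refining $\nu$ pass, and incompatible candidates fail. In a refinement of $\nu$, every string is equivalent to its siblings, so the fold also refines $\nu$. This gives the first fact. The second follows from (1), because $\pi$ refines $\pi^*$.

Now let $S$ be arbitrary. We show by induction that $\pi_i^*$ is compatible, starting from $\pi_0^*=\pi_0$. If $u_i$ has a sibling, the first candidate has fold $\pi_{i-1}^*$ and is therefore selected. If it has none, either some candidate passes or $\pi_i^*=\pi_{i-1}^*$. Hence $\pi_r=\pi_r^*$ is compatible, and every string that has a sibling is joined to one.

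Fix a block $B$ of $\pi_r$ and a letter $a$, and let $x_1a<\dots<x_ka$ be the strings of $P$ with $x_j\in B$. Two earlier blocks are never joined to each other. So when $x_ja$ is treated, its siblings are exactly $x_1a,\dots,x_{j-1}a$. All $k$ strings therefore end in one block, and $PT/\pi_r$ is deterministic. ❑

### 4.4 Update time

Let $p$ and $n$ be the sums of the lengths of the strings in $S_+$ and $S_-$, each taken to be at least $1$. The prefix tree is built and ordered in time $O(p)$. Since $r\le p$, either algorithm tests $O(p^2)$ candidates.

A candidate and its quotient are built in time $O(p)$. A fold also takes time $O(p)$: name each block by the index of its least string, and keep a table giving, for each block $B$ and letter $a$, the first block that contains an already treated string $xa$ with $x\in B$. Each string needs one lookup and at most one update.

Every quotient has at most $p+1$ states and $p$ transitions. Updating the set of reachable states thus costs $O(p)$ per input letter, and checking all of $S_-$ costs $O(pn)$. Both algorithms run in time $O(p^3n)$.

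## 5. References

[1] E. M. Gold. "Language identification in the limit". *Information and Control*, 10, pp 447-474, 1967.

[2] E. M. Gold. "Complexity of automaton identification from given data". *Information and Control*, 37, pp 302-320, 1978.

[3] J. Oncina and P. García. "Inferring regular languages in polynomial updated time". In *Pattern Recognition and Image Analysis*, N. Pérez de la Blanca, A. Sanfeliu and E. Vidal (eds.), World Scientific, pp 49-61, 1992.

[4] P. Dupont and L. Miclet. "Inférence grammaticale régulière : fondements théoriques et principaux algorithmes". INRIA Research Report 3449, 1998.

[5] K. J. Lang, B. A. Pearlmutter and R. A. Price. "Results of the Abbadingo One DFA learning competition and a new evidence-driven state merging algorithm". *Proc. ICGI*, LNAI 1433, pp 1-12, 1998.

[6] C. de la Higuera. *Grammatical Inference: Learning Automata and Grammars*. Cambridge University Press, 2010.

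[7] L. Bohn and C. Löding. "Constructing deterministic ω-automata from examples by an extension of the RPNI algorithm". *Proc. MFCS*, 2021. arXiv:2108.03735.

[8] P. Habermehl and E. Loulergue. "Passive learning of symbolic automata over monotonic algebras". arXiv:2606.06050, 2026.

[9] D. Angluin. "Inference of reversible languages". *Journal of the ACM*, 29(3), pp 741-765, 1982.

[10] P. Dupont, L. Miclet and E. Vidal. "What is the search space of the regular inference?". *Proc. ICGI*, LNAI 862, pp 25-37, 1994.
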